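# The convex hull of an all-different system with nested domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the variables of an all-different system share one domain and the system has the inclusion property, the convex hull of its solutions is known to be the intersection of the convex hulls of the single constraints. We prove this for variables with individual finite domains, possibly with holes, provided that the system is *nested*: of any two variables in a common constraint, one occurs in every constraint containing the other and has its domain contained in that of the other. For feasible nested systems we give explicit inequalities in the original space, a separation algorithm and a totally unimodular extended formulation. If moreover the domains are intervals, inequalities with 0/1 coefficients suffice and are totally dual integral. When each constraint has its own set of admissible values and no scope contains another, we characterize the scopes for which the intersection property holds for all choices of these sets.

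*Keywords:* all-different constraint, convex hull, variable domains, extended formulation, total dual integrality

*MSC:* 90C10, 90C27

## 1. Introduction

Timetabling and scheduling models often require the variables in certain groups to take pairwise distinct values. A linear description of the convex hull of the solutions makes such *all-different constraints* available to integer programming. In applications the variables seldom have the same domain, because each room, teacher or machine has its own calendar. This paper describes the convex hull for a class of systems whose domains may differ and may have holes.

Let $N=[n]=\{1,\dots,n\}$ be covered by nonempty sets $N_1,\dots,N_m$, called *scopes*, and let $D_v\subseteq\mathbb R$ be finite for $v\in N$. We study the system

$$\{x_v: v\in N_i\}_{\neq},\qquad i\in[m],\tag{1}$$

$$x_v\in D_v,\qquad v\in N,\tag{2}$$

where (1) says that the listed variables are pairwise distinct. Let $P$ be the convex hull of its solutions. Let $P_i$ be the set of $x\in\mathbb R^N$ whose restriction to $N_i$ lies in the convex hull of the solutions of the $i$th constraint, with domains (2). The system has the *intersection property* if

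$$P=P_1\cap\dots\cap P_m.\tag{3}$$

For a subset $S$ of a scope, let $f(S)$ and $g(S)$ be the minimum and maximum of $\sum_{v\in S}x_v$ over all choices of distinct values $x_v\in D_v$, $v\in S$. The *sum inequalities*

$$f(S)\le \sum_{v\in S}x_v\le g(S),\qquad \varnothing\ne S\subseteq N_i,\ i\in[m],\tag{4}$$

are valid for $P$. For one constraint and a common domain they describe $P$ (Rado [10], Williams and Yan [12]). Queyranne and Schulz [9] obtained a description by a supermodular function for unit jobs with release dates, which on one machine is a single all-different constraint with domains bounded only from below.

For several constraints and a common domain, Magos, Mourtos and Appa [7] proved that (4) describes $P$ under the *inclusion property*. This means that $N$ can be partitioned into $T$ and $U$ so that the sets $N_i\cap T$ form a chain and the sets $N_i\cap U$ are pairwise disjoint. They also proved a converse for three constraints. Di Summa [4] found a short proof of the description and showed that (4) is then *totally dual integral*: for every integer objective, the dual linear program has an integer optimal solution. Other systems need further inequalities [2, 7]. To our knowledge, the published convex-hull theorems for overlapping all-different constraints all assume a common domain. Some assumption on the domains is to be expected, since with arbitrary domains feasibility is NP-hard already for two constraints (see [3]).

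Put $I(v)=\{i: v\in N_i\}$. We call the scopes *hierarchical* if any two of the sets $I(v)$ are disjoint or comparable by inclusion. We call the system *nested* if any two variables in a common scope can be named $w,v$ so that

$$I(w)\supseteq I(v)\quad\text{and}\quad D_w\subseteq D_v .$$

The inclusion property implies that the scopes are hierarchical. The converse fails, as $\{1,2,4\}$, $\{1,2,5\}$, $\{1,3,6\}$, $\{1,3,7\}$ shows. The conflict graphs of hierarchical scopes are the trivially perfect graphs [6].

Nested systems arise whenever the scopes are hierarchical and each constraint $i$ has its own finite set $A_i$ of admissible values, so that

$$D_v=\bigcap_{i\in I(v)}A_i .\tag{5}$$

No relation among the sets $A_i$ is required. The setting of [4, 7] is the case of equal sets $A_i$ and scopes with the inclusion property.

Our main result is that every nested system has the intersection property. The sum inequalities no longer suffice, even for one constraint. In Section 2 we introduce the inequalities that replace them, together with a separation algorithm. In Section 3 we prove that they describe $P$ for every feasible nested system, by way of a totally unimodular extended formulation. We also show that, if no scope contains another, (3) holds for all domains of the form (5) exactly when the scopes are hierarchical. In Section 4 we prove that for feasible nested systems with interval domains, (4) describes $P$ and is totally dual integral. This contains the all-different results of [4] as a special case. Section 5 extends the description to upper bounds on the number of occurrences of each value.

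Two tools come from other fields. The windows in Section 2 are the *shadows* of point masses used by Beiglböck and Juillet [1, Example 4.7] in martingale transport. The extended formulation is a variant, on a forest, of the interlacing patterns of Gelfand and Tsetlin [5].

## 2. Separation algorithm

Assume that (1)–(2) is nested. Number the variables by nonincreasing $|I(v)|$, breaking ties by nondecreasing $|D_v|$. Call $w$ an *ancestor* of $v$ if $w<v$ and the two share a scope. By nestedness and the numbering, this implies $I(w)\supseteq I(v)$ and $D_w\subseteq D_v$. So the ancestors of $v$ lie in every scope containing $v$. It follows that the relation is transitive and that the ancestors of $v$ form a chain, and we obtain a rooted forest on $N$.

Let $v^-$ be the parent of $v$, and let $C_v$ consist of $v$ and its ancestors. Every $C_v$ is contained in a scope, and every scope equals $C_v$ for its last element $v$. If $v$ is a root, all objects indexed by $v^-$ are zero or empty.

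Write $D=\bigcup_v D_v=\{a_1<\dots<a_d\}$, and let $e(a)\in\mathbb R^D$ be the unit vector of $a\in D$. For $\rho\in\mathbb R^D$ and $\pi:\mathbb R\to\mathbb R$, put $|\rho|=\sum_a\rho(a)$ and $\rho\cdot\pi=\sum_a\rho(a)\pi(a)$. Let $\kappa_v$ be the incidence vector of $D_v$, and set

$$\delta_v=\kappa_v-\kappa_{v^-},\qquad M_v=|\kappa_v|-|C_v|+1 .$$

If $M_v\le0$ for some $v$, then $P$ and all $P_i$ with $i\in I(v)$ are empty, so (3) holds. Otherwise a solution can be built by choosing values in the order $1,\dots,n$. We assume from now on that the system is feasible. Thus:

- $\kappa_v$ is an integer vector with support $D_v$, and $\delta_v\ge0$;
- $M_v\ge1$ for all $v$;
- the solutions are the vectors $x\in D^N$ such that

$$\sum_{w\in C_v}e(x_w)\le\kappa_v,\qquad v\in N.\tag{6}$$

Fix $v$ and write $C_v=\{w_1,\dots,w_q\}$, from the root $w_1$ to $w_q=v$. Given affine functions $\ell_1,\dots,\ell_q:\mathbb R\to\mathbb R$, define the convex functions $\pi_{q+1}=0$ and $\pi_j=\max\{\ell_j,\pi_{j+1}\}$ for $j\le q$. Consider the inequality

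$$\sum_{j=1}^q\ell_j(x_{w_j})\le\sum_{j=1}^q\delta_{w_j}\cdot\pi_j .\tag{7}$$

Suppose that $x$ satisfies the conditions (6) indexed by the elements of $C_v$. Put $\eta_0=0$ and $\eta_j=\kappa_{w_j}-\sum_{h\le j}e(x_{w_h})\ge0$. Then $e(x_{w_j})=\delta_{w_j}+\eta_{j-1}-\eta_j$, so

$$\ell_j(x_{w_j})\le\pi_j(x_{w_j})\le\delta_{w_j}\cdot\pi_j+\eta_{j-1}\cdot\pi_j-\eta_j\cdot\pi_{j+1}.$$

Summing over $j$ gives (7). In particular, (7) is valid for $P_i$ whenever $i\in I(v)$.

Only finitely many of these inequalities are needed. We call (7) a *chord inequality* if:

- $\ell_q(y)=\theta-y$ or $\ell_q(y)=y-\theta$, for some $\theta\in D_v$;
- for each $j<q$, the function $\ell_j$ agrees with $\pi_{j+1}$ at two distinct points of $D_{w_j}$. If $D_{w_j}$ is a single point, $\ell_j$ is the constant that agrees with $\pi_{j+1}$ there.

For example, take one constraint with $D_1=\{1,3\}$ and $D_2=\{1,2,3\}$. The choice $\ell_2(y)=2-y$, $\ell_1(y)=(3-y)/2$ gives $x_1+2x_2\ge5$. This defines a facet of $P$ and is not a sum inequality.

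Algorithm 1 takes a point $x\in\mathbb R^N$ and tries to assign to each variable $v$ a probability vector $p_v$ on $D_v$ with mean $x_v$. When $v$ is reached, the capacity left by its ancestors is a vector $\sigma_v$ with $0\le\sigma_v\le\kappa_v$ and $|\sigma_v|=M_v$.

Cut $[0,M_v]$ into consecutive segments of lengths $\sigma_v(a_1),\dots,\sigma_v(a_d)$. For $\tau\in[0,M_v-1]$, the *window* $p^\tau$ assigns to $a_k$ the length of the part of the $k$th segment that lies in $[\tau,\tau+1]$. It is a probability vector with $p^\tau\le\sigma_v$. Its mean $\mu_v(\tau)=\sum_a a\,p^\tau(a)$ is continuous and nondecreasing in $\tau$.

**Algorithm 1:** Separation for a nested all-different system.

1. **for** $v=1,\dots,n$ **do**
2. &emsp; $\sigma_v:=\rho_{v^-}+\delta_v$;
3. &emsp; **if** $x_v<\mu_v(0)$ or $x_v>\mu_v(M_v-1)$ **then stop**;
4. &emsp; choose $\tau$ with $\mu_v(\tau)=x_v$;
5. &emsp; $p_v:=p^\tau$, $\ \rho_v:=\sigma_v-p_v$;
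6. **return** $(\rho_v)_{v\in N}$

The stated properties of $\sigma_v$ follow by induction, as $0\le\rho_v\le\kappa_v$ and $|\rho_v|=M_v-1$. Since a window uses up all its inner segments,

$$\rho_v(a)=0\quad\text{whenever}\quad \min\operatorname{supp}p_v<a<\max\operatorname{supp}p_v.\tag{8}$$

**Lemma 1.** *If Algorithm 1 stops at line 3, then $x$ violates a chord inequality.*

*Proof.* Let the algorithm stop at $v$, and write $C_v=\{w_1,\dots,w_q\}$ as above. Suppose that $x_v<\mu_v(0)$. Let $\theta$ be the largest point in the support of the window $p^0$, and put $\ell_q(y)=\theta-y$. The vector $\sigma_v-p^0$ vanishes below $\theta$, and $\pi_q$ vanishes from $\theta$ on. Hence $\sigma_v\cdot\pi_q=\theta-\mu_v(0)$. With the convention $\rho_{w_0}=0$, this gives

$$\ell_q(x_v)>\sigma_v\cdot\pi_q=\delta_{w_q}\cdot\pi_q+\rho_{w_{q-1}}\cdot\pi_q .\tag{9}$$

If instead $x_v>\mu_v(M_v-1)$, take the smallest point $\theta$ in the support of the last window and $\ell_q(y)=y-\theta$. Then (9) holds by symmetry.

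For $j=q-1,\dots,1$, put $w=w_j$, and let $s$ and $t$ be the smallest and largest points of $\operatorname{supp}p_w$. We define $\ell_j$ as follows.

If $s<t$, let $\ell_j$ agree with $\pi_{j+1}$ at $s$ and $t$. By convexity, $\ell_j\ge\pi_{j+1}$ on $[s,t]$ and $\ell_j\le\pi_{j+1}$ outside $(s,t)$.

If $s=t$, let $\ell_j$ agree with $\pi_{j+1}$ at $s$ and at a point adjacent to $s$ in the ordered set $D_w$, or take the constant if $D_w=\{s\}$. Then $\ell_j\le\pi_{j+1}$ on $D_w$, with equality at $s$.

In both cases, using (8), we have $\pi_j=\ell_j$ on $\operatorname{supp}p_w$ and $\pi_j=\pi_{j+1}$ on $\operatorname{supp}\rho_w$. Since $p_w$ has mean $x_w$ and $\ell_j$ is affine,

$$\ell_j(x_{w_j})=p_{w_j}\cdot\pi_j=\delta_{w_j}\cdot\pi_j+\rho_{w_{j-1}}\cdot\pi_j-\rho_{w_j}\cdot\pi_{j+1}.$$

When these equations are added to (9), the terms involving $\rho$ cancel. So $x$ violates (7). ☐

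Each $\mu_v$ is piecewise linear with $O(d)$ pieces. Once the forest is known, the algorithm and the construction in Lemma 1 therefore take $O(nd)$ arithmetic operations. The next section shows that $x\in P$ whenever line 6 is reached.

## 3. Extended formulation and convex hull

Introduce variables $R_v(k)$ for $v\in N$ and $0\le k\le d$. Informally, $R_v(k)$ counts the values not exceeding $a_k$ that remain free after $v$ has been assigned. With the abbreviation

$$Z_v(k)=R_{v^-}(k)+\sum_{j\le k}\delta_v(a_j)-R_v(k),$$

let $Q$ be the polytope defined by

$$0=R_v(0)\le R_v(1)\le\dots\le R_v(d)=M_v-1,\qquad v\in N,\tag{10}$$

$$0\le Z_v(k)\le1,\qquad v\in N,\ k\in[d].\tag{11}$$

Each of these $O(nd)$ constraints bounds one variable, or a difference of two variables, by an integer. The constraint matrix is thus totally unimodular and $Q$ is integral (see, e.g., [11]). We map $Q$ to $\mathbb R^N$ by

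$$x_v=\sum_{k=1}^d a_k\big(Z_v(k)-Z_v(k-1)\big),\qquad v\in N.\tag{12}$$

We will use Rado's theorem [10]. If $\alpha_1\le\dots\le\alpha_M$, then $b\in\mathbb R^M$ is a convex combination of permutations of $\alpha$ if and only if $b$ and $\alpha$ have the same sum and, for every $j$, any $j$ entries of $b$ add up to at least $\alpha_1+\dots+\alpha_j$.

**Theorem 2.** *Every nested system has the intersection property. If it is feasible, then $P$ is described by the chord inequalities, and $P$ is the image of $Q$ under (12).*

*Proof.* The infeasible case was settled in Section 2. Let $P'$ be the set defined by the chord inequalities, and let $P''$ be the image of $Q$. We know that $P\subseteq\bigcap_iP_i\subseteq P'$.

If $x\in P'$, then Algorithm 1 reaches line 6, by Lemma 1. Put $R_v(k)=\sum_{j\le k}\rho_v(a_j)$. Then $Z_v(k)=\sum_{j\le k}p_v(a_j)$, so (10)–(12) hold. Hence $P'\subseteq P''$.

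It remains to prove $P''\subseteq P$. As $Q$ is integral, it suffices to show that the image $\bar x$ of an integer point $R\in Q$ belongs to $P$. Note that $\bar x$ need not itself be a solution.

Let $\beta^v$ be the sorted list with $R_v(k)-R_v(k-1)$ copies of $a_k$ for each $k$. Let $\alpha^v$ be the sorted list obtained from $\beta^{v^-}$ by adding $\delta_v(a)$ copies of each $a\in D$. These lists have lengths $M_v-1$ and $M_v$, respectively. The number of entries not exceeding $a_k$ is larger in $\alpha^v$ than in $\beta^v$ by $Z_v(k)\in\{0,1\}$. Together with (12), this gives

$$\alpha^v_j\le\beta^v_j\le\alpha^v_{j+1}\quad(1\le j<M_v),\qquad \bar x_v=\sum_j\alpha^v_j-\sum_j\beta^v_j.\tag{13}$$

Let $T_v$ consist of $v$ and its descendants. Given any $b\in\mathbb R^{M_v}$, place at $v$ one *token* for each entry of $b$, with that entry as its value. At every $u\in T_v\setminus\{v\}$, place $\delta_u(a)$ tokens of value $a$ for each $a\in D$. A *selection* gives each $u\in T_v$ a token placed at $u$ or at an ancestor of $u$ in $T_v$, so that no variable receives the same token as one of its descendants. Let $H_v(b)\subseteq\mathbb R^{T_v}$ be the convex hull of the vectors of values of all selections.

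*Claim 1.* If $b'$ is a convex combination of permutations of $b$, then $H_v(b')\subseteq H_v(b)$.

*Proof of claim.* For a fixed selection, the vector of values is an affine function of $b$. So its value at $b'$ is a convex combination of its values at permutations of $b$. These lie in $H_v(b)$, because all tokens placed at $v$ are available to the same variables. ◇

*Claim 2.* For every $v$, the restriction of $\bar x$ to $T_v$ lies in $H_v(\alpha^v)$.

*Proof of claim.* We argue from the leaves up. Put $b'=(\bar x_v,\beta^v)$ and $M=M_v$. By (13), $b'$ and $\alpha^v$ have the same sum. Take any $j$ entries of $b'$. If they are all entries of $\beta^v$, their sum is at least $\beta^v_1+\dots+\beta^v_j\ge\alpha^v_1+\dots+\alpha^v_j$. Otherwise the remaining $M-j$ entries belong to $\beta^v$, and their sum is at most

$$\beta^v_j+\dots+\beta^v_{M-1}\le\alpha^v_{j+1}+\dots+\alpha^v_M .$$

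So the chosen entries again add up to at least $\alpha^v_1+\dots+\alpha^v_j$. By Rado's theorem and Claim 1, $H_v(b')\subseteq H_v(\alpha^v)$.

Now place the tokens $b'$ at $v$, and give $v$ the first one. For a child $u$ of $v$, the remaining tokens at $v$ and the tokens at $u$ together have the values $\alpha^u$. Selections for different children do not interfere. Hence

$$\{\bar x_v\}\times\prod_{u\text{ child of }v}H_u(\alpha^u)\subseteq H_v(b').$$

By induction, the left-hand side contains the restriction of $\bar x$ to $T_v$. ◇

Finally, let $v$ be a root and place the tokens $\alpha^v$ at $v$. For each $u\in T_v$, exactly $\kappa_u(a)$ tokens of value $a$ are placed on $C_u$, and the variables of $C_u$ receive distinct tokens among those placed on $C_u$. So every selection satisfies (6) on $T_v$. Applying Claim 2 to all roots, we conclude that $\bar x\in P$. ☐

In particular, linear optimization over a nested system reduces to a linear program with $O(nd)$ difference constraints and takes polynomial time.

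For domains of the form (5), the condition on the scopes is best possible.

**Theorem 3.** *Assume that no scope contains another. Then (3) holds for all finite sets $A_1,\dots,A_m\subseteq\mathbb R$, with the domains given by (5), if and only if the scopes are hierarchical.*

*Proof.* If the scopes are hierarchical, the system is nested and Theorem 2 applies. Suppose that they are not. Call two variables *adjacent* if they share a scope. We first find $W\subseteq N$, a set $A=[r]$ and a point $y\in\mathbb R^W$ such that:

(a) for every $i$, the restriction of $y$ to $N_i\cap W$ is a convex combination of injective maps $N_i\cap W\to A$;

(b) $y$ is not a convex combination of maps $W\to A$ that give distinct values to adjacent variables.

*Case 1.* Some set $W$ of pairwise adjacent variables is contained in no scope. Take $r=|W|-1$, and let all entries of $y$ be $(r+1)/2$. Since $|N_i\cap W|\le r$, averaging over all injective maps gives (a). There is no injective map $W\to A$, which gives (b).

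*Case 2.* Every set of pairwise adjacent variables lies in a scope. Choose adjacent $u,v$ with indices $i\in I(u)\setminus I(v)$ and $j\in I(v)\setminus I(u)$. No scope contains $N_i\cup\{v\}$, so some $u'\in N_i$ is not adjacent to $v$. Likewise, some $v'\in N_j$ is not adjacent to $u$. Then $W=\{u',u,v,v'\}$ induces the path $u'uvv'$, possibly with the additional edge $u'v'$.

Take $r=3$ and $(y_{u'},y_u,y_v,y_{v'})=(1,2,2,3)$. Each scope meets $W$ in at most two elements, and $(2,2)$ is the average of $(1,3)$ and $(3,1)$, so (a) holds. In a convex combination as in (b), every map would give $u'$ the value 1 and $v'$ the value 3. It would thus give $u$ a value at least 2 and $v$ a value at most 2. Both values would then equal 2, which is impossible. So (b) holds.

Now write $N\setminus W=\{w_1,\dots,w_q\}$, choose $t_1>\dots>t_q>r$, and put $A_i=A\cup\{t_j:w_j\in N_i\}$. Then

$$D_v=A\cup\{t_j:I(v)\subseteq I(w_j)\}.$$

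Extend $y$ to $x\in\mathbb R^N$ by $x_{w_j}=t_j$. By (a), $x\in P_i$ for all $i$.

Suppose that $x$ is a convex combination of solutions, with positive coefficients. Observe that $t_j\in D_v$ only if $v=w_j$ or $v$ is adjacent to $w_j$. By induction on $j$, all these solutions give $w_j$ the value $t_j$. Indeed, the larger values in $D_{w_j}$ are taken by variables adjacent to $w_j$, and the average value of $w_j$ is $t_j$. By the same observation, the variables in $W$ then take values in $A$. This contradicts (b), so $x\notin P$. ☐

The necessity in Theorem 3 refers to all choices of the sets $A_i$. We do not claim that (3) fails for each particular choice when the scopes are not hierarchical.

### 3.1. A remark

For domains not of the form (5), the inclusion property alone does not imply (3).

First, the containment $D_w\subseteq D_v$ in the definition of a nested system cannot be reversed. Take the scopes $\{1,2\}$ and $\{1,3\}$, with $D_1=\{1,2,3\}$ and $D_2=D_3=\{1,2\}$. The point $(2,1,2)$ lies in $P_1\cap P_2$, because $(2,2)$ is the average of $(1,2)$ and $(3,2)$. It is not in $P$, since the extreme values $x_2=1$ and $x_3=2$ force $x_1=3$.

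Second, comparability of the domains cannot be dropped for variables with $I(w)=I(v)$. Take the scopes $\{1,2,3\}$ and $\{1,2,4\}$, with $D_1=\{1,3,4\}$, $D_2=\{2,3,5\}$ and $D_3=D_4=[5]$. The point $(3,3,1,5)$ lies in $P_1\cap P_2$, as

$$(3,3,1)=\tfrac23(3,2,1)+\tfrac13(3,5,1),\qquad (3,3,5)=\tfrac13(1,3,5)+\tfrac23(4,3,5).$$

A solution with $x_3=1$ and $x_4=5$ has $x_1\ge3\ge x_2$ and $x_1\ne x_2$. Hence the point is not in $P$.

## 4. Dual solution and total dual integrality

We say that the domains are *intervals* if $D_v=\{a_k:l_v\le k\le r_v\}$ for suitable integers $l_v,r_v$. This covers a common domain, as well as nested time windows. As in [4], we construct a primal and a dual solution that satisfy complementary slackness. The induction here removes the root of a tree.

**Theorem 4.** *For a feasible nested system whose domains are intervals, the sum inequalities (4) describe $P$ and are totally dual integral.*

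*Proof.* In this proof $[l,r]$ denotes an interval of integers. The subsets of scopes are exactly the chains of the forest. A *placement* is a map $\varphi$ with $\varphi(v)\in[l_v,r_v]$ that is injective on chains. It defines the solution $x_v=a_{\varphi(v)}$. A nonempty chain $S$ is *left-packed* if $[l_u,\varphi(u)]\subseteq\varphi(S)$ for all $u\in S$. It is *right-packed* if $[\varphi(u),r_u]\subseteq\varphi(S)$ for all $u\in S$.

A left-packed chain satisfies $\sum_{u\in S}x_u=f(S)$. To see this, let $\psi$ be any injective map on $S$ with $\psi(u)\in[l_u,r_u]$, and fix $k$. Let $j$ be the largest integer not exceeding $k$ that is missing from $\varphi(S)$. Every $u\in S$ with $l_u\le j$ has $\varphi(u)<j$, and $[j+1,k]\subseteq\varphi(S)$. Therefore

$$|\{u\in S:\psi(u)\le k\}|\le|\{u\in S:l_u\le j\}|+(k-j)\le|\{u\in S:\varphi(u)\le k\}|.$$

As this holds for all $k$, the map $\varphi$ minimizes the sum. Symmetrically, a right-packed chain has sum $g(S)$.

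*Claim.* Consider a rooted forest with intervals $[l_v,r_v]$, each contained in those of the descendants of $v$ and having at least $|C_v|$ elements. For every cost vector $c$ there are a placement $\varphi$ and multipliers $y_S,z_S\ge0$ on the nonempty chains such that

$$\sum_{S\ni v}(y_S-z_S)=c_v\quad\text{for all }v,\tag{14}$$

where $y_S>0$ only if $S$ is left-packed, and $z_S>0$ only if $S$ is right-packed. If $c$ is integer, $y$ and $z$ can be chosen integer.

*Proof of claim.* We use induction on the number of variables, starting from the empty forest. Trees can be treated separately, so consider one tree, with root $v$ and $[l_v,r_v]=[l,r]$. Delete $v$, and replace every other interval $[l_u,r_u]$ by $[l_u,r_u-1]$. The hypotheses are preserved, so we obtain $\varphi',y',z'$.

For $h\in[l,r]$, to be chosen below, define a placement by $\varphi(v)=h$ and, for $u\ne v$,

$$\varphi(u)=\begin{cases}\varphi'(u),&\varphi'(u)<h,\\ \varphi'(u)+1,&\varphi'(u)\ge h.\end{cases}$$

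Let $S$ be left-packed for $\varphi'$, and put $t(S)=\max(\varphi'(S)\cup\{l-1\})$. Since $l_u\le l$ for all $u$, the elements of $\varphi'(S)$ that are at least $l$ form the interval $[l,t(S)]$. If $t(S)\le h-1$, no variable of $S$ moves, so $S$ is left-packed for $\varphi$. If $t(S)\ge h-1$, then $\varphi(S\cup\{v\})=\varphi'(S)\cup\{t(S)+1\}$ and no variable at a position below $l$ moves, so $S\cup\{v\}$ is left-packed for $\varphi$.

Similarly, let $S$ be right-packed for $\varphi'$, and put $s(S)=\min(\varphi'(S)\cup\{r\})$. The elements of $\varphi'(S)$ below $r$ form the interval $[s(S),r-1]$. If $s(S)\ge h$, all of $S$ moves up by one, so $S$ is right-packed for $\varphi$. If $s(S)\le h$, then $\varphi(S\cup\{v\})=\{s(S)\}\cup(\varphi'(S)+1)$, and $S\cup\{v\}$ is right-packed for $\varphi$.

Accordingly, transfer $y'_S$ to $S\cup\{v\}$ if $t(S)\ge h$, keep it on $S$ if $t(S)\le h-2$, and split it freely between the two if $t(S)=h-1$. Transfer $z'_S$ to $S\cup\{v\}$ if $s(S)\le h-1$, keep it on $S$ if $s(S)\ge h+1$, and split it freely if $s(S)=h$. This preserves (14) for all variables other than $v$. Define

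$$\Gamma_j=\sum_{t(S)\ge j}y'_S-\sum_{s(S)\le j}z'_S ,$$

where the sums range over the left-packed and right-packed chains of $\varphi'$, respectively. By the choice of the splits, the left-hand side of (14) for $v$ can take any real value between $\Gamma_h$ and $\Gamma_{h-1}$. If $y'$ and $z'$ are integer, each integer value in this range is attained by integer splits.

Let $h$ be the smallest index in $[l,r]$ with $\Gamma_h\le c_v$, or $h=r$ if there is none. If $\Gamma_h\le c_v\le\Gamma_{h-1}$, we are done. If $c_v>\Gamma_{h-1}$, then $h=l$ and $\{v\}$ is left-packed, so we attain $\Gamma_{h-1}$ and set $y_{\{v\}}=c_v-\Gamma_{h-1}$. If $c_v<\Gamma_h$, then $h=r$ and $\{v\}$ is right-packed, so we attain $\Gamma_h$ and set $z_{\{v\}}=\Gamma_h-c_v$. ◇

The dual of minimizing $cx$ over (4) is to maximize $\sum_S\big(f(S)y_S-g(S)z_S\big)$ subject to (14) and $y,z\ge0$. The solution defined by $\varphi$ and the multipliers of the claim satisfy complementary slackness, so both are optimal. Thus every linear function attains its minimum over (4) at a solution of (1)–(2), and (4) describes $P$. The dual solution is integer whenever $c$ is. ☐

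## 5. An extension

The proof of Theorem 2 never uses that the entries of $\kappa_v$ are at most 1. It therefore applies to *cardinality constraints* with upper bounds (see [8] for polyhedral results on overlapping cardinality constraints). Given a finite set $D\subseteq\mathbb R$ and nonnegative integer vectors $\lambda_i\in\mathbb Z^D$, consider the system

$$x\in D^N,\qquad |\{v\in N_i:x_v=a\}|\le\lambda_i(a),\quad a\in D,\ i\in[m].\tag{15}$$

For hierarchical scopes, number the variables by nonincreasing $|I(v)|$ and define the forest as in Section 2. Put $\kappa_v(a)=\min_{i\in I(v)}\lambda_i(a)$ and $D_v=\operatorname{supp}\kappa_v$. Define $\delta_v$, $M_v$, the chord inequalities and $Q$ from these vectors as before.

**Theorem 5.** *If the scopes are hierarchical and (15) is feasible, then the convex hull of its solutions is described by the chord inequalities and is the image of $Q$ under (12).*

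*Proof.* Since $I(v^-)\supseteq I(v)$, we have $\delta_v\ge0$. Since $C_v\subseteq N_i$ for all $i\in I(v)$, system (15) implies (6). Conversely, if $v$ is the last element of $N_i$, then $N_i=C_v$ and $\kappa_v\le\lambda_i$, so (6) implies (15). Summing the entries of (6) for any solution gives $M_v\ge1$.

So the three properties listed in Section 2 hold. They are all that was used to prove the validity of (7) for the solutions, Lemma 1, and the inclusions $P'\subseteq P''\subseteq P$ in Theorem 2. ☐
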